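# The Second-Order Cost of Certification: Sharp Stopping Times for Policy Improvement from History-Dependent Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certifier reads logged episodes until it can declare, with error probability at most $\delta$, that a target policy beats a known, history-dependent logger. Wang (2026) showed that this takes $L/K$ episodes to first order, where $L=\log(1/\delta)$ and $K$ is the certification exponent. The best remainder proved there is $(d/K)\log L+O(1)$, where the dimension $d$ can be exponential in the horizon. We determine the second-order term. One certifier, sound at every $\delta\le1/e$, stops after at most $(L+\frac12\log L+O(1))/K$ expected episodes on every instance with $0<K<\infty$. If the least-favourable null charges episodes that the true environment never produces, the same certifier needs only $(L+O(1))/K$. At almost every other instance the coefficient $\frac12$ cannot be lowered. Thresholded betting does not attain it in general: we compute the optimal coefficient for betting at full-support laws, and it can grow linearly in $d$. These results also settle Wang's second-order conjecture. Its lower-bound half is true, and its plug-in half fails exactly when the optimal remainder is $O(1)$ for the reason above.

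**Keywords:** off-policy evaluation, sequential testing, second-order optimality, nuisance parameters, testing by betting

## 1 Introduction

Consider an operator who will deploy a candidate policy $\pi$ once the logs of the current policy $\mu$ show that $\pi$ is better. Both policies have memory, $\mu$ is known, and nothing is assumed about the environment. The operator tolerates a false certificate with probability $\delta$ and wants to read as few episodes as possible.

Wang (2026) identified the leading term of this cost. Write $L=\log(1/\delta)$, and let $K(P)$ be the divergence from the logged law $P$ to the null. Every sound certifier has $K(P)\,\mathbb E_P\tau\ge L$, and a universal mixture of bets achieves
$$K(P)\,\mathbb E_P\tau\le L+d\log L+O(1).$$
Here $d$ counts the available bets. It exceeds the number of histories at which the logger has a choice, so with memory it grows exponentially in the horizon. The two bounds leave a question: *does the cost of not knowing $P$ really grow as $d\log L$?*

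Our answer starts from a geometric fact. The alternatives that share a least-favourable null $q$ lie on a half-line issuing from $q$, however large the tree is. When $q$ is true, only alternatives near this half-line have an appreciable chance of producing a false certificate. A union bound over a lattice of alternatives therefore pays for one dimension only.

Informally, the optimal cost is
$$
K(P)\,\mathbb E_P\tau=
\begin{cases}
L+\frac12\log L+O(1),&\omega(P)=0,\\
L+O(1),&\omega(P)>0,
\end{cases}
$$
where the *hidden mass* $\omega(P)$ is the probability that the least-favourable null puts outside the support of $P$. One certifier meets these upper bounds at every $P$. The lower bound holds at every $P$ in the second case and, along some sequence $\delta\to0$, at almost every $P$ in the first.

**Contributions.**

1. We prove a non-asymptotic lower bound with second-order term $\frac12\log L$, for all sound certifiers (Theorem 4.1).
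2. We prove a time-uniform deviation inequality whose prefactor grows only as the square root of the threshold, uniformly over the null (Theorem 5.1). It yields a certifier that attains both cases above, with a non-asymptotic remainder and no regularity condition on $P$ (Theorem 5.2).
3. We show that at full-support laws the best coefficient for betting certifiers is $\kappa(P)/2$, for an explicit $\kappa(P)\in[1,d]$ (Theorems 6.1 and 6.2). The ratio to the unrestricted optimum is unbounded already on one-step trees.
4. We resolve Conjecture 5.3 of Wang (2026). As conjectured, no remainder $o(\log L)$ is possible uniformly on an open set. The conjectured remainder $O(\log L)$ for Wang's plug-in holds if and only if $\omega(P)=0$; otherwise the remainder has order $\sqrt L$ (Theorem 6.2).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the lower bound and the geometry, Section 5 the matching certifier, and Section 6 the consequences for betting. The longer proofs are in the appendix.

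## 2 Related work

The model, the exponent and its duality are due to Wang (2026). The new ingredient here is a quantitative form of the half-line property whose constant depends only on the horizon (Lemma 4.2).

**First-order theory of tests of power one.** Agrawal et al. (2026), Ramdas (2026) and Degenne and Serré (2026) determine the leading term of the expected stopping time for general composite nulls. Deep and Agrawal (2026) study the fluctuations of the stopping time in bounded mean testing. Our subject is the next term of its expectation.

**Second-order theory.** For a simple null in a one-parameter exponential family, the term $\frac12\log L$ and its minimax optimality are classical (Pollak and Siegmund, 1975; Pollak, 1978). Our lower bound transfers that phenomenon to a segment of logged laws. Its proof, and its exceptional-set form, follow the converses of universal coding (Rissanen, 1984; Merhav and Feder, 1995). For a bounded mean with no action constraints there is a single bet, and two-asset universal portfolios already have regret $\frac12\log n+O(1)$ (Cover and Ordentlich, 1996; Orabona and Jun, 2024). In the present problem a single bet generally misses even the first-order rate.

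**Likelihood ratios with nuisance parameters.** Woodroofe (1978), Lalley (1983) and Chan and Lai (2000) approximate the error probabilities of repeated likelihood ratio tests in smooth families. Their prefactors depend on the codimension of the null, which suggests the coefficient $\frac12$. Certification requires an inequality at finite $\delta$ that covers every null law, including those on the boundary. Our statistic has the denominator of universal inference (Wasserman et al., 2020), and summing Hellinger affinities over a countable model is a technique of Barron and Cover (1991).

**Limits of betting.** Test supermartingales can be powerless against non-convex nulls (Ramdas et al., 2022). Hao and Grünwald (2026) find logarithmic gaps in e-power between several constructions for exponential families, including sequential plug-ins. Corenflos (2026) proves an iterated-logarithm gap between e-processes and fixed-horizon e-variables. Theorem 6.1 is a stopping-time lower bound for all predictable bets against a convex null, where betting is optimal to first order.

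## 3 Setting

**Logged trees.** An episode is a root-to-leaf path in a finite tree, with at most $T\ge1$ action nodes on each path. At an action node $h$ the logger draws $a$ with known probability $\mu(a\mid h)>0$ and moves to the child $ha$. At every other internal node an arbitrary environment kernel selects the child. Let $\mathcal J$ be the set of leaves and $J=|\mathcal J|$. Let $\mu_j$ be the product of the logger's probabilities on the path to $j$, and $\mu_{\min}=\min_j\mu_j$. With $W$ the importance weight of $\pi$ and $R$ the reward, the mean of $X=(W-1)R$ is the advantage of $\pi$ over $\mu$.

Write $h\preceq j$ if $h$ is on the path to $j$, and define
$$B_{j,(h,a)}=\mathbf 1\{ha\preceq j\}-\mu(a\mid h)\mathbf 1\{h\preceq j\},\qquad d=1+\operatorname{rank}B.$$
The possible logged laws form the polytope $\mathcal Q$ of laws $q$ on $\mathcal J$ with $B^\top q=0$. The null is $\mathcal Q_0=\{q\in\mathcal Q:\mathbb E_qX\le0\}$, and the alternative is $\mathcal P=\mathcal Q\setminus\mathcal Q_0$.

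Products and quotients of vectors are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm. We write $f(S)$ for the sum of $f$ over a set $S$ of leaves, and $p_{\min}$ for the smallest positive entry of $p$.

**Certifiers.** The leaves $j_1,j_2,\dots$ are i.i.d. A certifier is a possibly randomized stopping time $\tau$. It is *$\delta$-sound* if $q(\tau<\infty)\le\delta$ for all $q\in\mathcal Q_0$. We always take $\delta\le1/e$, so $L\ge1$. The exponent and the *excess* of $\tau$ are
$$K(P)=\inf_{q\in\mathcal Q_0}\mathrm{KL}(P\|q),\qquad \mathrm{Ex}(P,\tau)=K(P)\,\mathbb E_P\tau-L.$$
The feasible bets are $\mathcal Y=\{Y=1+\lambda X+B\nu:\lambda\ge0,\ Y\ge0\text{ on }\mathcal J\}$. Each satisfies $\mathbb E_qY\le1$ on $\mathcal Q_0$. We use three results of Wang (2026).

**Proposition 3.1** (Wang, 2026, Theorem 4.1, Theorem 4.3 and Proposition 4.9).

(a) Every $\delta$-sound certifier has $\mathrm{Ex}(P,\tau)\ge0$ whenever $0<K(P)<\infty$.

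(b) If $p\in\mathcal Q$ and $K(p)<\infty$, then $K(p)=\max_{Y\in\mathcal Y}\mathbb E_p\log Y$. There are a maximizer $Y_p$ and a least-favourable law $q_p\in\mathcal Q_0$ with $p=q_pY_p$ on all of $\mathcal J$.

(c) For $P\in\mathcal P$ we have $K(P)>0$, and $K(P)<\infty$ if and only if $\mathcal Q_0$ contains a law of full support.

From now on, fix a full-support $\bar q\in\mathcal Q_0$. By (c), this covers every instance with $0<K<\infty$. Put $b=\log(1/\bar q_{\min})$, so that $Y\le e^b$ for all $Y\in\mathcal Y$.

Strict concavity makes $Y_p$ and $q_p$ unique on $\operatorname{supp}p$, and $Y_p\ge p_{\min}$ there. For $P\in\mathcal P$ the multiplier $\lambda$ of $Y_P$ is positive, since otherwise Jensen's inequality gives $K(P)\le0$. Then $\mathbb E_{q_P}Y_P=1$ forces $\mathbb E_{q_P}X=0$.

**Definition 3.2** (Hidden mass). For $p\in\mathcal Q$, let $\omega(p)=1-q_p(\operatorname{supp}p)=1-\mathbb E_p[1/Y_p]$.

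## 4 The second-order term

### 4.1 Lower bound

A certifier that always bets $Y_P$ has bounded excess at that one $P$. A second-order lower bound must therefore allow exceptions, and the next theorem measures them.

**Theorem 4.1** (Lower bound).

(i) *Segments.* Let $P\in\mathcal P$ and $P_s=(1-s)q_P+sP$. For every $\delta$-sound $\tau$ and every real $r$,
$$\mathrm{Leb}\bigl\{s\in(0,1]:\mathrm{Ex}(P_s,\tau)\le\tfrac12\log L-r\bigr\}\le e^{-r}\sqrt{2\pi e\bigl(1+2b/\|P-q_P\|^2\bigr)}.$$

(ii) *Open sets.* For every nonempty relatively open $U\subseteq\mathcal P$ there is $C_U$, independent of $\delta$, such that every $\delta$-sound $\tau$ has $\sup_{P\in U}\mathrm{Ex}(P,\tau)\ge\frac12\log L-C_U$.

(iii) *Almost every law.* Let $\tau_n$ be $\delta_n$-sound, with $L_n=\log(1/\delta_n)\to\infty$. Fix $S\subseteq\mathcal J$, and give $\mathcal P_S=\{P\in\mathcal P:\operatorname{supp}P=S\}$ the Lebesgue measure of its affine hull. For almost every $P\in\mathcal P_S$ with $\omega(P)=0$,
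$$\limsup_n\bigl[\mathrm{Ex}(P,\tau_n)-\tfrac12\log L_n\bigr]>-\infty.$$

*Proof sketch.* All the $P_s$ have the same least-favourable law. A sound certifier sees order $L$ episodes, which locate $s$ to within order $L^{-1/2}$. So about $\sqrt L$ distinguishable alternatives share one error budget. See Appendix B.

### 4.2 Alternatives with a common null lie on a half-line

For $q\in\mathcal Q$ and $j\in\operatorname{supp}q$, put
$$(\Pi_qf)_j=\sum_{(h,a):\,ha\preceq j}\bigl(\mathbb E_q[f\mid ha]-\mathbb E_q[f\mid h]\bigr).$$
Let $v_q=q\,(X-\Pi_qX)$, extended by zero off $\operatorname{supp}q$. The function $X-\Pi_qX$ is the doubly robust payoff (Jiang and Li, 2016) built from the environment of $q$.

**Lemma 4.2** (Stable half-line property). Let $A=2T+1$. For all $p,q\in\mathcal Q$ and all $Y=1+\lambda X+B\nu$,
$$\|p-(q+\lambda v_q)\|\le A\,\|p-qY\|.$$
In particular, every $P\in\mathcal P$ equals $q_P+\lambda v_{q_P}$ for some $\lambda>0$.

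*Proof.* Under $q$, the function $B\nu$ is a sum of martingale increments, one at each action node on the path. Hence $\Pi_qB\nu=B\nu$ on $\operatorname{supp}q$. Also $\Pi_q1=0$, so $qY-q\,\Pi_qY=q+\lambda v_q$.

Write $q(h)$ for the mass below $h$. Since $q(ha)=\mu(a\mid h)q(h)$,
$$\|q\,\Pi_qY\|\le\sum_{(h,a):\,q(h)>0}q(ha)\bigl|\mathbb E_q[Y\mid ha]-\mathbb E_q[Y\mid h]\bigr|=\|B^\top(qY)\|=\|B^\top(qY-p)\|.$$
Each row of $B$ has $\ell_1$ norm at most $2T$, so the right side is at most $2T\|qY-p\|$. The triangle inequality finishes the proof. ∎

The constant does not deteriorate as $p$ or $q$ approaches the boundary of $\mathcal Q$. This is what makes the next result uniform over the null.

## 5 Achieving the second-order term

### 5.1 A deviation inequality

Let $\ell_n(p)=\sum_{t\le n}\log p(j_t)$, and define
$$G_n(p)=\ell_n(p)-\max_{q\in\mathcal Q_0}\ell_n(q),\qquad \Gamma_m=\{p\in\mathcal Q:\ mp_j/\mu_j\in\mathbb Z\text{ for all }j\}.$$
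Put $c_0=228A/\mu_{\min}$.

**Theorem 5.1** (Deviation inequality). Let $q\in\mathcal Q_0$ and $x,u\ge1$. Let $N,m$ be positive integers with $m\le u\sqrt N$. Then

(i) $q\bigl(\exists n\ge N,\ p\in\Gamma_m:\ G_n(p)\ge x\bigr)\le(c_0u^2)^J\sqrt x\,e^{-x}$;

(ii) $q\bigl(\exists n\ge N,\ p\in\Gamma_m:\ G_n(p)\ge x,\ \omega(p)p_{\min}\ge1/u\bigr)\le(c_0u^2)^Je^{-x}$.

*Proof sketch.* A single $p$ crosses with probability at most $\exp(-x-N\|p-qY_p\|^2/8)$. By Lemma 4.2, the sum over the lattice concentrates on a tube of radius $N^{-1/2}$ around a half-line, and only a length of order $\sqrt{x/N}$ matters. With hidden mass, the requirement that $p$ vanish off its support selects one point of the half-line, and the tube becomes a ball. See Appendix C.

### 5.2 The lattice certifier

**Algorithm 1** (Lattice certifier). Let $k_0=\lfloor\log_4L\rfloor$. For integers $k,i\ge0$ put
$$y_{k,i}=L+2\log(1+|k-k_0|)+(J+1)\log(4^ic_0).$$
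Certify at the first $n$ for which some $k,i\ge0$ with $4^k\le n$ and some $p\in\Gamma_{2^{k+i}}$ satisfy one of the following:

- **(R1)** $G_n(p)\ge y_{k,i}+\frac12\log(2y_{k,i})$;
- **(R2)** $G_n(p)\ge y_{k,i}$ and $\omega(p)p_{\min}\ge2^{-i}$.

For $P\in\mathcal P$, define
$$\Lambda=1+\max_{j\in\operatorname{supp}P}\log\frac1{\min\{P(j),q_P(j)\}},\qquad \Psi(P)=J(\Lambda+\log c_0)+\log\log\Bigl(e+\frac1{K(P)}\Bigr).$$

**Theorem 5.2** (Second-order optimal certifier). There is an absolute constant $C$ such that, for every $\delta\le1/e$, the stopping time $\tau_\delta$ of Algorithm 1 has the following properties.

(i) *Soundness.* It is $\delta$-sound.

(ii) *Every alternative.* For all $P\in\mathcal P$,
$$K(P)\,\mathbb E_P\tau_\delta\le L+\tfrac12\log L+C\,\Psi(P).$$

(iii) *Hidden mass.* If moreover $\omega(P)>0$, then
$$L\le K(P)\,\mathbb E_P\tau_\delta\le L+C\bigl(\Psi(P)+J\log(1/\omega(P))\bigr).$$

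*Proof sketch.* Part (i) sums Theorem 5.1 over $(k,i)$. For the rest, round $P$ to the lattice that becomes active at a time $N$ of order $L/K(P)$. Rounding and the maximization over the null each cost $O(1/N)$ per episode, hence $O(1)$ in total. See Appendix D.

**Corollary 5.3** (Minimax excess). Let $U\subset\mathcal P$ be a compact set of full-support laws with nonempty interior relative to $\mathcal Q$. Then
$$\inf_{\tau\ \delta\text{-sound}}\ \sup_{P\in U}\mathrm{Ex}(P,\tau)=\tfrac12\log L+O(1).$$

*Proof.* On $U$ we have $q_P\ge e^{-b}P$, and $K$ is bounded away from zero by Pinsker's inequality. So $\Psi$ is bounded on $U$. Apply Theorems 4.1(ii) and 5.2(ii). ∎

**Remark 5.4** (Computation and constants). Since $G_n(p)\le nb$, only finitely many $(k,i)$ need checking at time $n$. Maximizing $\ell_n$ over $\mathcal Q_0$ is one convex program. Maximizing it over $\Gamma_m$ is a dynamic program: $m$ integer units are divided at environment nodes and copied at action nodes. This implements (R1), which alone gives (ii). For (R2) we have only enumeration of the lattice. The size of the tree still enters $\Psi$, and the constants are conservative, so we claim no practical gain at moderate $\delta$.

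## 6 Consequences for betting

A *betting certifier* chooses predictable bets $Y_t\in\mathcal Y$ and stops when $M_n=\prod_{t\le n}Y_t(j_t)$ reaches $1/\delta$. The bets may depend on $\delta$ and on independent randomization. As $\mathcal Y$ is convex, averages of such wealths have the same form. The class thus contains the plug-in, mixture, hedged and cushion certifiers of Wang (2026).

### 6.1 The price of betting

For full-support $P\in\mathcal P$, consider two subspaces of $L^2(P)$:
$$\mathcal V=\{(\lambda X+B\nu)/Y_P:\lambda\in\mathbb R,\ \nu\text{ arbitrary}\},\qquad \mathcal T=\{g:\mathbb E_Pg=0,\ B^\top(Pg)=0\}.$$
They describe relative perturbations of the bet and of the logged law. With $\Pi_{\mathcal V},\Pi_{\mathcal T}$ the orthogonal projections, set
$$\kappa(P)=\operatorname{tr}(\Pi_{\mathcal V}\Pi_{\mathcal T}).$$
Both spaces contain $1-1/Y_P\ne0$, and $\dim\mathcal V=d$. Hence $1\le\kappa(P)\le d$.

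**Theorem 6.1** (Lower bound for betting). Let $P\in\mathcal P$ have full support and let $U\subseteq\mathcal P$ be a neighbourhood of $P$. Every family $(\tau_\delta)$ of betting certifiers satisfies
$$\liminf_{\delta\to0}\ \sup_{P'\in U}\frac{\mathrm{Ex}(P',\tau_\delta)}{\log L}\ge\frac{\kappa(P)}2.$$

*Proof sketch.* The bet at time $t$ is an estimate of the optimal bet from $t-1$ episodes. By the van Trees inequality its error costs about $\kappa(P)/(2t)$ in growth. See Appendix E.

### 6.2 The remainder of the plug-in

Let $\hat p$ be the empirical law of the first $n(t)\le t-1$ episodes, where $n(t)$ is deterministic and $\liminf n(t)/t>0$. Let $\tilde p$ be the maximum-likelihood law in $\mathcal Q$, which combines $\mu$ with the empirical environment kernels. The plug-in bets
$$Y_t=\alpha_t+(1-\alpha_t)Y_{\tilde p},$$
and $Y_t=1$ if $n(t)=0$. Wang's Algorithm 1 uses $\alpha_t=t^{-1/2}$ and geometrically spaced refits.

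**Theorem 6.2** (Plug-in remainder). Fix $P\in\mathcal P$ and let $\delta\to0$.

(i) Let $\alpha_t=t^{-1/2}$. If $\omega(P)=0$, then $\mathrm{Ex}(P,\tau_\delta)=O(\log L)$. If $\omega(P)>0$, then
$$\mathrm{Ex}(P,\tau_\delta)=(2\omega(P)+o(1))\sqrt{L/K(P)}.$$

(ii) If $\alpha_t=1/t$, then $\mathrm{Ex}(P,\tau_\delta)=O(\log L)$.

(iii) If $\alpha_t=1/t$, $n(t)=t-1$ and $P$ has full support, then $\mathrm{Ex}(P,\tau_\delta)=\frac12\kappa(P)\log L+O(1)$.

The proof is in Appendix F. Part (iii) shows that the coefficient in Theorem 6.1 is attained.

### 6.3 An example

Take one decision among an even number $d$ of actions, followed by a reward $r\in\{0,1\}$. The logger is uniform and the target is uniform on half of the actions. Then $X(a,r)=c_ar$, with $c_a=1$ on that half and $c_a=-1$ on the other. Under $P$, let action $a$ have mean reward $(1+\beta c_a)/2$, where $0<\beta\le1$.

Let $q$ give every action mean $\frac12$, and let $Y=1+\beta c_a(2r-1)$. Then $q\in\mathcal Q_0$, $Y\in\mathcal Y$ and $P=qY$. So $\mathbb E_P\log Y=\mathrm{KL}(P\|q)$, and both are optimal.

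Suppose $\beta<1$. The space $\mathcal T$ consists of the functions with zero conditional mean given $a$, and has dimension $d$. The orthogonal complement of $\mathcal V$ among $P$-centred functions consists of the $g$ that are $q$-orthogonal to $1$, $X$ and the columns of $B$. These are the functions $g=z_a(2r-1)$ with $\sum_ac_az_a=0$, a space of dimension $d-1$. Each has $\mathbb E_P(\Pi_{\mathcal T}g)^2=(1-\beta^2)\mathbb E_Pg^2$. Therefore
$$\kappa(P)=d-(d-1)(1-\beta^2)=1+(d-1)\beta^2.$$

| Certifier | Coefficient of $\log L$ in the excess |
|---|---|
| Universal mixture, as bounded by Wang (2026) | $d$ |
| Best betting certifier | $\frac12\bigl(1+(d-1)\beta^2\bigr)$ |
| Best certifier (Algorithm 1) | $\frac12$ |

At $\beta=1$ we have $K(P)=\log2$ and $\omega(P)=\frac12$. Algorithm 1 then has bounded excess, while Wang's plug-in has excess asymptotic to $\sqrt{L/\log2}$.

## 7 Conclusion

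Not knowing the logged law costs $\frac12\log\log(1/\delta)+O(1)$ nats, and only $O(1)$ when there is hidden mass. The size of the tree affects the constant but not the coefficient. A bettor generally pays more, because it must commit to an estimate of the optimal hedge before each episode. The best dependence of the constant on the tree remains open, as does an efficient implementation of (R2).

## Appendix A. Three elementary lemmas

Write $\mathrm{Reg}(P,Y)=K(P)-\mathbb E_P\log Y$, which is nonnegative for $Y\in\mathcal Y$.

**Lemma A.1** (Affinity). Let $p$ be a law and let $f\ge0$ have mass at most one. Then $\rho:=\sum_j\sqrt{p_jf_j}\le e^{-\|p-f\|^2/8}$, and $\|p-f\|^2\le4\,\mathbb E_p\log(p/f)$.

*Proof.* By Cauchy–Schwarz, $\|p-f\|^2\le(2-2\rho)(2+2\rho)$, so $\rho^2\le1-\|p-f\|^2/4$. By Jensen's inequality, $\mathbb E_p\log(p/f)\ge-2\log\rho$. ∎

**Lemma A.2** (Stability). If $P,p\in\mathcal Q$ have the same support, then $\mathrm{Reg}(P,Y_p)\le\mathrm{KL}(P\|p)$, and
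$$\max\{\|P-q_PY_p\|,\ \|P-q_pY_P\|\}\le2\sqrt{\mathrm{KL}(P\|p)}.$$

*Proof.* The vectors $q_PY_p$ and $q_pY_P$ have mass at most one, and their product is $Pp$. Hence
$$\mathbb E_P\log\frac P{q_PY_p}+\mathbb E_P\log\frac P{q_pY_P}=\mathrm{KL}(P\|p).$$
The first term is $\mathrm{Reg}(P,Y_p)$. Apply Lemma A.1 to both terms. ∎

The first inequality is the portfolio bound of Barron and Cover (1988).

**Lemma A.3** (Rounding). If $P\in\mathcal Q$ and $m\ge2/P_{\min}$, there is $p\in\Gamma_m$ with the same support as $P$, with $p\ge P/2$ and $\mathrm{KL}(P\|p)\le2/(mP_{\min})^2$.

*Proof.* Give the root the interval $[0,1)$. Children of an action node inherit its interval. Children of an environment node divide its interval into half-open pieces, in the proportions of a kernel that generates $P$. The interval $I_j$ of leaf $j$ then has length $P_j/\mu_j$.

Put $p_j=\mu_j\,\#(I_j\cap m^{-1}\mathbb Z)/m$. This is the logged law of the environment whose kernels are the ratios of these counts, so $p\in\Gamma_m$. It vanishes where $P$ does, and $|p_j-P_j|\le1/m$. Thus $p\ge P/2$, and
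$$\mathrm{KL}(P\|p)\le\sum_{j\in\operatorname{supp}P}\frac{(P_j-p_j)^2}{p_j}\le\frac2{(mP_{\min})^2}.\qquad∎$$

## Appendix B. Proof of Theorem 4.1 (lower bound)

**Proof overview.** We estimate $s$ from the stopped data and insert the estimate into a change of measure. Write $q=q_P$.

**Step 1: one null serves the whole segment.** We have $P_s=q\,(1-s+sY_P)$, and the second factor is a feasible bet. Its expected logarithm under $P_s$ is $\mathrm{KL}(P_s\|q)$. By duality, $K(P_s)=\mathrm{KL}(P_s\|q)$. Also $P_s\le e^bq$, and $P_s\in\mathcal P$ for $s>0$.

**Step 2: estimating $s$.** Let $n_0=\lceil L/(2b)\rceil$. Soundness gives
$$P_s(\tau<n_0)\le e^{b(n_0-1)}\delta\le e^{-L/2}\le1/L.$$
Let $D=\{j:P_j>q_j\}$, and let $\hat p$ be the empirical law of the first $n_0$ episodes. The statistic $2(\hat p(D)-q(D))/\|P-q\|$ has mean $s$ and variance at most $1/(n_0\|P-q\|^2)$. Let $\hat s$ equal this statistic if $\tau\ge n_0$, and $0$ otherwise. Then $\hat s$ is a function of the stopped record $\mathbf j=(j_1,\dots,j_\tau)$, and
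$$\mathbb E_{P_s}(\hat s-s)^2\le\sigma^2:=\bigl(1+2b/\|P-q\|^2\bigr)/L.$$

**Step 3: change of measure.** Let $F$ be the set in (i), and assume its measure $|F|$ is positive. For $s\in F$ the mean of $\tau$ is finite. Let $\mathsf P_s(\mathbf j)$ and $\mathsf Q(\mathbf j)$ be the probabilities of stopping with the finite record $\mathbf j$ under $P_s$ and $q$. The randomization cancels in their ratio, so Wald's identity gives
$$K(P_s)\,\mathbb E_{P_s}\tau=\mathbb E_{P_s}\log\bigl(\mathsf P_s(\mathbf j)/\mathsf Q(\mathbf j)\bigr).$$
Draw $s$ uniformly from $F$, and let $\gamma(\cdot\mid\mathbf j)$ be the normal density with mean $\hat s$ and variance $\sigma^2$. By Jensen's inequality,
$$\mathbb E\log\frac{|F|\,\mathsf Q(\mathbf j)\,\gamma(s\mid\mathbf j)}{\mathsf P_s(\mathbf j)}\le\log\sum_{\mathbf j}\mathsf Q(\mathbf j)\le-L.$$
Step 2 gives $\mathbb E\log\gamma\ge-\frac12\log(2\pi e\sigma^2)$. Therefore
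$$\tfrac12\log L-r\ \ge\ \frac1{|F|}\int_F\mathrm{Ex}(P_s,\tau)\,ds\ \ge\ \log|F|-\tfrac12\log(2\pi e\sigma^2),$$
which is (i).

For (ii), pick $P\in U$. The set $\{s:P_s\in U\}$ contains an interval. Choose $r$ so that the bound in (i) is smaller than its length.

**Step 4: almost every law.** Let $F^*$ be the set of $P\in\mathcal P_S$ with $\omega(P)=0$ at which the bracket in (iii) tends to $-\infty$, and suppose it is nonempty. It is Borel, because $K$ and $q_P|_S$ are continuous on $\mathcal P_S$ by Lemma A.2. By (i), Fatou's lemma and $r\to\infty$, it meets every segment $(P_s)$ in a null set of $s$.

Let $\mathcal M=\{q\in\mathcal Q:\operatorname{supp}q=S,\ \mathbb E_qX=0\}$. This is a relatively open subset of a hyperplane in the affine hull of $\mathcal P_S$. The map $\Phi(q,\lambda)=q+\lambda v_q$ is smooth on $\mathcal M\times(0,\infty)$. By Lemma 4.2, $F^*$ is the image of the Borel set
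$$\tilde F=\{(q,\lambda):\Phi(q,\lambda)\in F^*,\ q_{\Phi(q,\lambda)}=q\}.$$
If $(q,\lambda)\in\tilde F$, the segment of $\Phi(q,\lambda)$ is $s\mapsto\Phi(q,s\lambda)$. So the $q$-section of $\tilde F$ is null below each of its points, and hence null. By Fubini's theorem $\tilde F$ is null. The domain of $\Phi$ has the dimension of $\mathcal P_S$ and $\Phi$ is locally Lipschitz, so $F^*$ is null. ∎

## Appendix C. Proof of Theorem 5.1 (deviation inequality)

**Proof overview.** We bound the crossing probability of each lattice point in two ways, and compare the sum with Gaussian lattice sums. Fix $q\in\mathcal Q_0$ and write
$$\epsilon(p)=\|p-qY_p\|,\qquad \chi(p)=q\bigl(\exists n\ge N:G_n(p)\ge x\bigr).$$

**Step 1: one alternative.** We claim that
$$\chi(p)\le e^{-x-N\epsilon(p)^2/8}\qquad\text{and}\qquad\chi(p)\le e^{-x/2-N\|p-q\|^2/8}.\tag{1}$$
Let $f=p/\sqrt{q\,q_p}$ on $\operatorname{supp}p\cap\operatorname{supp}q$, and $f=0$ elsewhere. The maximum of $\ell_n$ over the null is at least $\frac12(\ell_n(q)+\ell_n(q_p))$. So $e^{G_n(p)}\le\prod_{t\le n}f(j_t)$, $q$-almost surely.

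The vector $qY_p$ has mass at most one, so Lemma A.1 gives
$$\mathbb E_qf=\sum_j\sqrt{p_j\,q_j\,Y_p(j)}\le e^{-\epsilon(p)^2/8}.$$
The product is therefore a nonnegative supermartingale. Ville's inequality, started at time $N$, gives the first bound. The second follows in the same way from $e^{G_n(p)/2}\le\prod_{t\le n}\sqrt{p(j_t)/q(j_t)}$.

**Step 2: lattice sums.** For every $c\in\mathbb R^{\mathcal J}$ and $w\ge5$,
$$\sum_{p\in\Gamma_m}e^{-N\|p-c\|^2/w^2}\le\prod_j\sum_{z\in\mathbb Z}e^{-N(z\mu_j/m-c_j)^2/w^2}\le\Bigl(1+\frac{\sqrt\pi\,wu}{\mu_{\min}}\Bigr)^J\le\Bigl(\frac{2wu}{\mu_{\min}}\Bigr)^J.\tag{2}$$
The middle inequality bounds a unimodal sum by its largest term plus the integral.

**Step 3: a tube, which proves (i).** Put $\varrho=\sqrt{8/N}$. If $\|p-q\|\ge\varrho\sqrt x$, the second bound in (1) gives
$$\chi(p)\le e^{-x}e^{-N\|p-q\|^2/16}\le e^{-x}e^{-N\|p-q\|^2/(4A)^2}.$$

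Otherwise, let $f$ be a point of $\{q+\lambda v_q:\lambda\ge0\}$ closest to $p$. By Lemma 4.2, $\|p-f\|\le A\epsilon(p)$. Also $\|f-q\|\le2\|p-q\|\le2\varrho\sqrt x$. This part of the half-line has a $\varrho$-net of at most $1+2\sqrt x$ points, chosen independently of $p$. Some net point $c$ has $\|p-c\|^2\le2A^2\epsilon(p)^2+2\varrho^2$. Since $A\ge3$, the first bound in (1) gives
$$\chi(p)\le e^{-x}e^{1/9}e^{-N\|p-c\|^2/(4A)^2}.$$

Apply (2) with $w=4A$ at $q$ and at each net point. The result is
$$\sum_{p\in\Gamma_m}\chi(p)\le\bigl(1+e^{1/9}(1+2\sqrt x)\bigr)\Bigl(\frac{8Au}{\mu_{\min}}\Bigr)^Je^{-x}\le5\sqrt x\Bigl(\frac{8Au}{\mu_{\min}}\Bigr)^Je^{-x},$$
which implies (i).

**Step 4: a ball, which proves (ii).** Fix $S\subseteq\mathcal J$. Let $\Gamma'$ be the set of $p\in\Gamma_m$ with support $S$ and $\omega(p)p_{\min}\ge1/u$. If it is nonempty, let $p'$ minimize $\epsilon$ on it. We claim that
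$$\|p-p'\|\le20Au\,\epsilon(p)\qquad\text{for all }p\in\Gamma'.\tag{3}$$
Write $\epsilon=\epsilon(p)$. As $\|p-p'\|\le2$, we may assume $A\epsilon\le1/(4u)$. On $S$ we have $Y_p\ge p_{\min}$, so $|q(S)-q_p(S)|\le\epsilon/p_{\min}$. Hence
$$q(S^c)\ge\frac{\omega(p)p_{\min}-\epsilon}{p_{\min}}\ge\frac1{2u}.$$

Lemma 4.2 supplies $f=q+\lambda v_q$ and $f'=q+\lambda'v_q$ within $A\epsilon$ of $p$ and $p'$. Both $p$ and $p'$ vanish on $S^c$, so $|f(S^c)|\le A\epsilon$ and $|f'(S^c)|\le A\epsilon$. It follows that $|\lambda v_q(S^c)|\ge1/(4u)$, while $\|\lambda v_q\|\le\|f-p\|+\|p-q\|\le9/4$. Thus
$$\|v_q\|\le9u\,|v_q(S^c)|.$$
Since $f-f'$ is a multiple of $v_q$, we get $\|f-f'\|\le18uA\epsilon$. This proves (3).

By (1) and (3), $\chi(p)\le e^{-x}\exp(-N\|p-p'\|^2/(57Au)^2)$ on $\Gamma'$. Apply (2) and sum over the at most $2^J$ supports. The total is at most $(228Au^2/\mu_{\min})^Je^{-x}$. ∎

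## Appendix D. Proof of Theorem 5.2 (lattice certifier)

**Proof overview.** After checking soundness, we select one triple $(k,i,p)$ and compare $G_n(p)$ with a random walk. In this appendix $O(\cdot)$ hides only absolute constants. Write $K=K(P)$, $\Psi=\Psi(P)$, $\omega=\omega(P)$ and $S=\operatorname{supp}P$.

**Step 1: soundness.** If $y\ge1$ and $x=y+\frac12\log(2y)$, then $x\le2y$, so $\sqrt x\,e^{-x}\le e^{-y}$. Apply Theorem 5.1 with $N=4^k$, $m=2^{k+i}$ and $u=2^i$. Under any null law, the probability of ever certifying is at most
$$2\sum_{k,i\ge0}(4^ic_0)^Je^{-y_{k,i}}=\frac{2\delta}{c_0}\sum_{k,i\ge0}\frac{4^{-i}}{(1+|k-k_0|)^2}\le\frac{8\delta}{c_0}<\delta.$$

**Step 2: the activation time.** Let $k\ge0$ be the least integer for which $N=4^k$ satisfies $NK\ge L/8+10J$. If $k\ge1$, then $NK\le L/2+40J$. Using $K\le\Lambda$ and $L/4<4^{k_0}\le L$, we get
$$1/(8\Lambda)\le4^{k-k_0}\le\max\{1,162J/K\}.$$
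Hence $\log(1+|k-k_0|)=O(\Psi)$.

**Step 3: the lattice point.** For (ii), take the least $i$ with $2^i\ge2/P_{\min}$. For (iii), take the least $i$ with $2^i\ge6/(\omega P_{\min}^2)$. In both cases let $p$ be given by Lemma A.3 with $m=2^{k+i}$. Then
$$\mathrm{KL}(P\|p)\le1/(2N)\le K.$$

For (ii), let $x$ be the threshold of (R1). Since $y_{k,i}=L+O(\Psi)$, we have $x=L+\frac12\log L+O(\Psi)$.

For (iii), Lemma A.2 and $Y_P\ge P_{\min}$ on $S$ give
$$|\omega(p)-\omega|\le\frac{\|P-q_pY_P\|}{P_{\min}}\le\frac{2\sqrt2}{mP_{\min}^2}\le\frac\omega2.$$
So $\omega(p)p_{\min}\ge\omega P_{\min}/4\ge2^{-i}$, and $p$ is eligible for (R2). Here let $x=y_{k,i}=L+O(\Psi+J\log(1/\omega))$.

In both cases $x\ge L$ and $\tau_\delta\le\tau':=\inf\{n\ge N:G_n(p)\ge x\}$.

**Step 4: comparison with a random walk.** Let $H_n=\ell_n(p)-\ell_n(q_P)$. Its increments $\xi_t$ are i.i.d., satisfy $|\xi_t|\le\Lambda$, and have mean $K-\mathrm{KL}(P\|p)$.

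Let $\hat p_n$ be the empirical law and put $Z_n=n(\hat p_n-P)/\sqrt P\in\mathbb R^S$. This is a centred random walk whose increments have mean squared Euclidean norm $|S|-1$. For every $q\in\mathcal Q_0$ the vector $qY_P$ has mass at most one, so
$$\ell_n(q)-\ell_n(q_P)=\ell_n(qY_P)-\ell_n(P)\le n\,\mathrm{KL}(\hat p_n\|P)\le\|Z_n\|_2^2/n.$$
Therefore
$$G_n(p)\ge H_n-\|Z_n\|_2^2/N\qquad(n\ge N).\tag{4}$$

**Step 5: the walk at activation.** We show that
$$\mathbb E_P(H_N-L)^+\le41J+120\Lambda.\tag{5}$$
If $k=0$, then $H_N\le\Lambda$. So let $k\ge1$.

For $z\le\Lambda$ we have $z^2\le(2+\Lambda)(e^{-z}-1+z)$. Hence $\mathbb E_P\log^2(P/f)\le3\Lambda\,\mathrm{KL}(P\|f)$ for $f\in\{q_P,p\}$, and so $\mathbb E_P\xi_1^2\le12\Lambda K$.

Put $w=L/2+J$. Since $\mathbb E_PH_N\le NK\le L/2+40J\le40w$,
$$(H_N-L)^+\le41J+(H_N-\mathbb E_PH_N-w)^+\le41J+\frac{(H_N-\mathbb E_PH_N)^2}{4w}.$$
The last term has mean at most $12\Lambda NK/(4w)\le120\Lambda$, which proves (5).

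**Step 6: Wald's identities.** Let $\sigma=\min\{\tau',n'\}$ for an integer $n'>N$. If $\sigma>N$, apply (4) at time $\sigma-1$, when the threshold has not yet been reached. Including the case $\sigma=N$, we obtain
$$H_\sigma\le x+\Lambda+(H_N-L)^++\frac1N\max_{n\le\sigma}\|Z_n\|_2^2.$$
By Doob's inequality and Wald's second identity, the maximum has mean at most $4J\,\mathbb E_P\sigma$. By Wald's first identity, $\mathbb E_PH_\sigma\ge(K-1/(2N))\mathbb E_P\sigma$. With $\theta=5J/(NK)$, (5) now gives
$$(1-\theta)K\,\mathbb E_P\sigma\le x+O(\Psi).$$
Step 2 gives $\theta\le\min\{\frac12,40J/L\}$. Letting $n'\to\infty$,
$$K\,\mathbb E_P\tau_\delta\le(1+2\theta)\bigl(x+O(\Psi)\bigr).$$
Finally, $2\theta(L+\frac12\log L)\le160J$. Substituting the two values of $x$ from Step 3 proves both upper bounds. The lower bound in (iii) is Proposition 3.1(a). ∎

## Appendix E. Proof of Theorem 6.1 (lower bound for betting)

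**Proof overview.** The excess dominates the cumulative regret, and regret dominates a squared estimation error. We bound that error by the van Trees argument, in the multivariate form of Gill and Levit (1995).

**Step 1: excess and regret.** Let $P'\in\mathcal P$, and let $\sigma$ be a stopping time with finite mean under $P'$. Tonelli's theorem, applied to the nonnegative terms $b-\log Y_t(j_t)$, gives
$$\mathbb E_{P'}\log M_\sigma=K(P')\,\mathbb E_{P'}\sigma-\mathbb E_{P'}\sum_{t\le\sigma}\mathrm{Reg}(P',Y_t).\tag{6}$$
A betting certifier has $\tau_\delta\ge L/b$ surely, and $L\le\log M_{\tau_\delta}\le L+b$ when it stops. Hence
$$\mathrm{Ex}(P',\tau_\delta)\ge\sum_{t\le L/b}\mathbb E_{P'}\mathrm{Reg}(P',Y_t).\tag{7}$$
This is trivially true if $\mathbb E_{P'}\tau_\delta=\infty$.

**Step 2: the derivative of the optimal bet.** Let $\mathcal F$ be the span of $X$ and the columns of $B$. For full-support $P'\in\mathcal P$,
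$$\mathbb E_{P'}[f/Y_{P'}]=\mathbb E_{q_{P'}}f=0\qquad(f\in\mathcal F).\tag{8}$$
So $Y_{P'}$ is the unique critical point of $\mathbb E_{P'}\log Y$ on the positive part of $1+\mathcal F$. The Hessian is negative definite, and the implicit function theorem shows that $Y_{P'}$ is smooth in $P'$.

Let $(g_i)$ be an orthonormal basis of $\mathcal T$. Put $P_\theta=P(1+\sum_i\theta_ig_i)$ and $\psi(\theta)=Y_{P_\theta}/Y_P$. Differentiating (8) at $\theta=0$ shows that $g_i-\partial_i\psi(0)$ is orthogonal to $\mathcal V$. As $\partial_i\psi(0)\in\mathcal V$,
$$\partial_i\psi(0)=\Pi_{\mathcal V}g_i=:z_i,\qquad\sum_i\|z_i\|_P^2=\kappa(P),\tag{9}$$
where $\|\cdot\|_P$ is the $L^2(P)$ norm.

**Step 3: regret and squared error.** By (8), for $Y\in\mathcal Y$,
$$\mathrm{Reg}(P',Y)=\mathbb E_{P'}\bigl[Y/Y_{P'}-1-\log(Y/Y_{P'})\bigr].\tag{10}$$
Fix $\varepsilon\in(0,1)$. Let $\hat\psi$ be $Y/Y_P$ clipped coordinatewise to $[1-\varepsilon,1+\varepsilon]$. For $\theta$ near $0$, all coordinates of $\psi(\theta)$ lie in this interval, and $P_\theta\ge(1-\varepsilon)P$. The function $y\mapsto y/c-1-\log(y/c)$ is minimized at $c$ and has second derivative $y^{-2}$. Clipping therefore lowers the integrand in (10), and Taylor's theorem gives
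$$\mathrm{Reg}(P_\theta,Y)\ge\frac{1-\varepsilon}{2(1+\varepsilon)^2}\,\|\hat\psi-\psi(\theta)\|_P^2.$$

**Step 4: the van Trees bound.** Draw $\theta$ from a smooth density $\phi$ with finite Fisher information, supported in a small ball around $0$ on which $P_\theta\in U$ and Step 3 applies. Let $\hat\psi$ be based on $n$ episodes, and put $\rho_i=\partial_i[\log\phi(\theta)+\ell_n(P_\theta)]$. Write $\kappa=\kappa(P)$.

If the ball is small enough, integration by parts and (9) give
$$\mathbb E\Bigl\langle\hat\psi-\psi(\theta),\sum_i\rho_iz_i\Bigr\rangle_P=\sum_i\mathbb E\langle\partial_i\psi(\theta),z_i\rangle_P\ge(1-\varepsilon)\kappa.$$
The Fisher information of one episode is continuous in $\theta$ and is the identity at $0$. So for a small enough ball,
$$\mathbb E\Bigl\|\sum_i\rho_iz_i\Bigr\|_P^2\le(1+\varepsilon)\kappa\,(n+n_\phi),$$
where $n_\phi>0$ accounts for the prior and does not depend on $n$. By Cauchy–Schwarz and Step 3,
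$$\mathbb E\,\mathrm{Reg}(P_\theta,Y_{n+1})\ge\Bigl(\frac{1-\varepsilon}{1+\varepsilon}\Bigr)^3\frac{\kappa}{2(n+n_\phi)}.$$
Average (7) over $\phi$ and insert this bound. Then let $\delta\to0$ and $\varepsilon\to0$. ∎

## Appendix F. Proof of Theorem 6.2 (plug-in remainder)

**Proof overview.** The regret at episode $t$ is $\omega\alpha_t$ up to an error of order $1/t$. We sum it to the stopping time using (6). Here $\omega=\omega(P)$, $K=K(P)$ and $S=\operatorname{supp}P$. Constants may depend on $P$, the tree and the refit schedule.

**Step 1: one episode.** Let $e_t=\|\hat p-P\|$, so that $\mathbb E_Pe_t^4=O(t^{-2})$. Near $P$, on laws with support $S$, the map $\hat p\mapsto\tilde p$ is smooth, preserves the support and fixes $P$. Call episode $t$ *good* if $e_t$ is below a small fixed constant. By Hoeffding's inequality this fails with probability exponentially small in $t$.

At a good episode, $\mathrm{KL}(P\|\tilde p)=O(e_t^2)$. Lemma A.2 gives $\mathrm{Reg}(P,Y_{\tilde p})=O(e_t^2)$ and $Y_{\tilde p}=Y_P+O(e_t)$ on $S$. On $S$ the bet $Y_{\tilde p}$ is also bounded above and away from zero. Since $\mathbb E_P[1/Y_P]=1-\omega$,
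$$
\begin{aligned}
\mathrm{Reg}(P,Y_t)&=\mathrm{Reg}(P,Y_{\tilde p})-\mathbb E_P\log\bigl(1+\alpha_t(1/Y_{\tilde p}-1)\bigr)\\
&=\mathrm{Reg}(P,Y_{\tilde p})+\omega\alpha_t+O(\alpha_te_t+\alpha_t^2),
\end{aligned}\tag{11}
$$
where the expectation is over the new leaf only.

At every episode, $0\le\mathrm{Reg}(P,Y_t)\le K+\log t$, because $Y_t\ge\alpha_t\ge1/t$. So for both choices of $\alpha_t$, the variable $D_t=\mathrm{Reg}(P,Y_t)-\omega\alpha_t$ satisfies $\mathbb E_PD_t^2=O(t^{-2})$.

**Step 2: summing to a stopping time.** Let $\sigma$ be a stopping time with finite mean. By Cauchy–Schwarz and Markov's inequality, for $n\ge1$,
$$\mathbb E_P\sum_{n<t\le\sigma}|D_t|\le\sum_{t>n}O(1/t)\sqrt{\mathbb E_P\sigma/t}=O\bigl(\sqrt{\mathbb E_P\sigma/n}\bigr).\tag{12}$$
Splitting at $n=\lceil\mathbb E_P\sigma\rceil$ gives $\mathbb E_P\sum_{t\le\sigma}|D_t|=O(\log(2+\mathbb E_P\sigma))$.

For $\sigma=\min\{\tau_\delta,n'\}$, (6) now yields
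$$K\,\mathbb E_P\sigma\le L+b+2\sqrt{\mathbb E_P\sigma}+O(\log(2+\mathbb E_P\sigma)).$$
Letting $n'\to\infty$ shows that $\mathbb E_P\tau_\delta\le(1+o(1))L/K$. Applying (6) to $\tau_\delta$ itself then gives
$$\mathrm{Ex}(P,\tau_\delta)=\omega\,\mathbb E_P\sum_{t\le\tau_\delta}\alpha_t+O(\log L).\tag{13}$$
This proves the case $\omega=0$ of (i). With Jensen's inequality it also proves (ii).

**Step 3: the square-root term.** For $\alpha_t=t^{-1/2}$, the sum in (13) is $2\sqrt{\tau_\delta}+O(1)$. Jensen's inequality gives $\mathbb E_P\sqrt{\tau_\delta}\le(1+o(1))\sqrt{L/K}$.

Conversely, $\mathbb E_P[Y/Y_P]\le\mathbb E_{q_P}Y\le1$ for all $Y\in\mathcal Y$. So $M_n/\prod_{t\le n}Y_P(j_t)$ is a nonnegative supermartingale under $P$, and is almost surely bounded. By the strong law, $\limsup_n n^{-1}\log M_n\le K$. Since $\tau_\delta\ge L/b\to\infty$, we get $\liminf\tau_\delta/L\ge1/K$ almost surely. Fatou's lemma gives $\mathbb E_P\sqrt{\tau_\delta}\ge(1-o(1))\sqrt{L/K}$, which completes (i).

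**Step 4: the exact coefficient.** In case (iii), $\omega=0$. At a good episode the likelihood equations are $\sum_j\hat p_jP_jg_j/\tilde p_j=0$ for all $g\in\mathcal T$. Linearizing them at $P$ gives
$$\tilde p/P-1=\Pi_{\mathcal T}(\hat p/P-1)+O(e_t^2).$$
By (9) and (10),
$$\mathrm{Reg}(P,Y_{\tilde p})=\tfrac12\Bigl\|\sum_i(\mathbb E_{\hat p}\,g_i)\,z_i\Bigr\|_P^2+O(e_t^3).$$
The averages $\mathbb E_{\hat p}\,g_i$ are centred and uncorrelated, with variance $1/(t-1)$. With (11), this gives $\mathbb E_P\mathrm{Reg}(P,Y_t)=\kappa(P)/(2t)+O(t^{-3/2})$.

Every episode $t\le L/b$ is played, and these contribute $\frac12\kappa(P)\log L+O(1)$ to the regret in (6). By (12), the later episodes contribute $O(1)$. ∎
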